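# Fixed-parameter approximation of nonconvex quadratic programs of small treewidth

Claude

*Autonomous unpublished manuscript*

We consider the minimization of an indefinite quadratic function over a rational polytope, when the constraints and the objective together have treewidth $k$. We give a deterministic algorithm that finds an exactly feasible point whose error is at most $\varepsilon$ times the range of the objective. Its running time is $F(k)\,\varepsilon^{-O(k^2)}L^{O(1)}$, where $L$ is the input size and $F$ is computable but very large. The exponent of $L$ does not depend on $k$. A similar bound holds for objectives of any fixed degree.

The result applies to optimal control with linear dynamics, bounded polyhedral constraints and indefinite quadratic costs, where it gives an exponent of the horizon that is independent of the state and control dimensions. The proof rests on a covering theorem for polytopes of bounded treewidth.

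## 1. Nonconvex programs with a tree structure

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } Wx\ge b, \tag{1}$$

where $x\in\mathbb R^n$ and the data are rational, of total size $L$. The objective is a polynomial of degree at most $d$, where $d\ge2$ is fixed. The main case is $d=2$. We assume throughout that the feasible set $P$ is nonempty and bounded.

The problem is NP-hard even for a separable concave quadratic over a box cut by one equation (Sahni, 1974). Vavasis (1992) showed that this knapsack problem, and its indefinite version, can be approximated in polynomial time in the following sense.

**Definition 1.** A point $x\in P$ is an *$\varepsilon$-approximate solution* if
$$f(x)-\min_P f\le\varepsilon\,\bigl(\max_P f-\min_P f\bigr).$$

His algorithm is a dynamic program with a one-dimensional state. His principal open question was whether the result extends to other problems that decompose into stages, and he named nonconvex discrete-time optimal control as a candidate.

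To measure decomposability, form a graph whose vertices are the variables and the constraints of (1). Join each constraint to the variables it contains, and join two variables if they occur in a common monomial of $f$. The *width* of (1) is the treewidth of this graph.

**Theorem 2.** *Let (1) have width at most $k$, fixed degree $d\ge 2$, and a nonempty bounded feasible set. Let $1/\varepsilon$ be a positive integer. A deterministic algorithm finds an $\varepsilon$-approximate solution in*
$$F(k)\;\varepsilon^{-O(k^d)}\,L^{O(1)}$$
*bit operations. Here $F$ is a computable function, and the exponent of $L$ is an absolute constant.*

No interior point, condition number or controllability is assumed.

**Corollary 3.** *The following problems, if their feasible sets are nonempty and bounded, can be $\varepsilon$-approximated in time $F(p)\,\varepsilon^{-O(p^2)}L^{O(1)}$.*

(i) *Minimize $\sum_t q_t(s_t,u_t)$ subject to $s_{t+1}=A_ts_t+B_tu_t+a_t$ and linear inequalities on each pair $(s_t,u_t)\in\mathbb R^p$, where the $q_t$ are arbitrary quadratics.*

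(ii) *Minimize a separable quadratic plus a quadratic function of $p$ linear forms, subject to bounds on the variables and $p$ further linear constraints.*

Both problems have width $O(p)$, once the linear forms in (ii) are named by new variables.

The other theorem of Vavasis (1992) concerns a fixed number of negative eigenvalues. Del Pia (2026a) proved it in the Turing model and extended it to mixed-integer problems. In Theorem 2 the number of negative eigenvalues is unrestricted. Schemes in the sense of Definition 1 are also known in fixed dimension, even with integer variables (De Loera et al., 2008; Hildebrand, 2026).

For bounded treewidth, the closest work is that of Bienstock and Muñoz (2018). They allow polynomial constraints, but their solutions may violate the constraints, and both the violation and the error are measured against norms of the coefficients. Turning their bound directly into Definition 1 can require an exponentially small tolerance. Exact algorithms exist for box constraints on forests (Del Pia and Khajavirad, 2026) and for two-stage problems with boundedly many linking variables and blocks of bounded size (Del Pia, 2026b). However, Del Pia and Khajavirad show that exact solution is strongly NP-hard at treewidth two.

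The main difficulty in Theorem 2 is the exponent of $L$. Rounding errors accumulate over the stages of a dynamic program, so the natural mesh is $1/\mathrm{poly}(L)$ in each of about $k$ coordinates. Lemmas 12 and 13 below make that approach work, with $(L/\varepsilon)^{O(k)}$ states. Vavasis saved grid points by spacing them geometrically toward the ends of an interval. Near a curved boundary in dimension $k$, even a geometric grid has $L^{\Omega(k)}$ points. We show that, because of the tree structure, almost all of these points are unnecessary.

Section 2 sets up notation. Section 3 proves an entropy bound for low-rank matrices on a tree, and Section 4 derives the covering theorem from it. Section 5 gives the algorithm. Sections 6 and 7 discuss the running time and open questions.

## 2. Tree programs and domination

Logarithms are to base 2. The letter $F$ denotes a computable function that may change from line to line.

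A *tree program* consists of a problem of the form (1), with nonempty bounded feasible set $Q$, and a complete binary tree with the following properties.

- Each node has a *bag* of fewer than $K$ variables, and the bags containing a given variable form a subtree.
- Each constraint and each monomial is assigned to a node whose bag contains its variables.
- The variables in the root bag are constant on $Q$.

We first put (1) in this form with $K=9k+10$. In time $F(k)L^{O(1)}$ one can compute a binary tree decomposition of width at most $3k+2$ and depth $O(\log L)$, with an absolute constant in the depth (Bodlaender, 1996; Bodlaender and Hagerup, 1998). Assign each term of each constraint to a bag containing both the constraint and the variable. For each node $v$ whose bag contains the constraint, introduce a variable equal to the sum of the terms assigned at or below $v$.

The equation defining this variable involves only the terms at $v$ and the sums at its children. The constraint itself becomes a bound on the topmost sum. Replacing each constraint in a bag by these three or fewer sums gives bags of at most $9k+9$ variables. The variables of a monomial form a clique, so they lie in one bag. Finally, add an empty root and pad with empty bags. The new feasible set is affinely isomorphic to $P$, and the tree has $L^{O(1)}$ nodes.

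Write $x_v$ for the restriction of $x$ to the bag of $v$, and let $Q_v=\{x_v:x\in Q\}$. Let $s_v(x)$ be the restriction to the variables that $v$ shares with its parent; for the root it is empty. Let $f^v$ be the sum of the monomials assigned to the subtree at $v$.

If $x,x'\in Q$ and $s_v(x)=s_v(x')$, then the vector that agrees with $x$ on the subtree at $v$ and with $x'$ elsewhere lies in $Q$. We call this *splicing*. For $g\in Q_v$, the *fiber* $Q(v,g)$ consists of the restrictions to that subtree of the points $x\in Q$ with $x_v=g$. It is described by $x_v=g$ and the constraints of the subtree, so it is again the feasible set of a tree program.

For $u,u'\in Q_v$ and $t\ge1$, write $u\preceq_t u'$ if
$$u'=\tfrac1t\,u+\bigl(1-\tfrac1t\bigr)u''\quad\text{for some }u''\in Q_v .$$
Equivalently, $\lambda(u)\le t\lambda(u')$ for every $\lambda$ in the cone $\mathcal A_v$ of nonnegative affine functions on $Q_v$. The relation can be tested by linear programming, and the factors multiply along chains. Write $u\approx_tu'$ if it holds in both directions. Then $\operatorname{dist}(u,u')=\log\inf\{t:u\approx_tu'\}$ is the metric of Thompson (1963).

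The next two lemmas are standard. The first uses the exchange argument of Lenstra (1983). For the use of the second with Definition 1, see Hildebrand (2026).

**Lemma 4.** *Let $\pi(Q)$ be a coordinate projection of dimension $r$. In polynomial time one can find vertices $p_0,\dots,p_r$ of $Q$ whose images span a simplex $\Delta$ in which all points of $\pi(Q)$ have barycentric coordinates in $[-2,2]$. Let $o$ be the centroid of $\Delta$, and let $u\in\pi(Q)$.*

(a) *We have $u\preceq_{2(r+1)}o$ in $\pi(Q)$, and $(1-\theta)o+\theta u\in\Delta$ for $0\le\theta\le1/(2r+3)$.*

(b) *Let $G$ be the set of points of $\pi(Q)$ whose barycentric coordinates are multiples of $1/q$, where $q$ is an integer. Then $|G|\le(4q+1)^r$, and $G$ meets $(1-\zeta)u+\zeta\Delta$ whenever $(r+1)/q\le\zeta\le1$.*

**Proof.** While some vertex has a coordinate outside $[-2,2]$, exchange it into the simplex. Each exchange at least doubles the volume, so there are polynomially many. Part (a) is read off from the coordinates. For (b), round the coordinates of $u$, multiplied by $1-\zeta$, up to multiples of $1/q$. They then sum to at most 1, and we add the remainder to one of them. □

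**Lemma 5.** *Let $\psi$ be a polynomial of degree at most $d$.*

(a) *If $\psi$ has range at most $R$ on the segment $[x,x']$ and $0\le\delta\le1$, then $|\psi((1-\delta)x+\delta x')-\psi(x)|\le d^2\delta R$.*

(b) *If $|\psi|\le R$ on the initial fraction $\theta$ of that segment, then $|\psi(x')|\le(4/\theta)^dR$.*

These follow from the inequalities of Markov and Chebyshev for polynomials of one variable.

## 3. The covering theorem: Low-rank matrices on a tree

This section makes no reference to optimization. In the application, rows will be dual solutions and columns will be feasible points. All random variables take finitely many values. We use the basic properties of entropy $H$ and mutual information $I$ (Cover and Thomas, 2006).

Fix $K\ge1$ and $B\ge2$, and let $\nu=\log 2B$. A *type* is a vector $\tau\in\mathbb R^B$ whose entries are positive multiples of $1/(2B)$ with sum at most 1. Nodes are words over $\{1,\dots,B\}$ of length at most $T$.

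An *array of depth $T$* has finite sets of rows and columns. It has a real matrix $M_v$ of rank at most $K$ for each node $v$, and a type $w_{v,r}$ for each nonleaf node $v$ and row $r$. We require
$$|M_\emptyset(r,c)|\le1,\qquad \sum_i w_{v,r}(i)\,|M_{vi}(r,c)|\le|M_v(r,c)|. \tag{2}$$
In particular, an entry grows by a factor of at most $2^\nu$ per step.

A *system* is an array together with a random row $\mathbf r$, a random column $\mathbf c$, and a random sequence $y=(y_1,\dots,y_T)$. Each $y_t=(\tau_t,i_t)$ is a type and a letter. We put $v_t=i_1\cdots i_t$ and $\ell=v_T$, and require
$$\tau_t=w_{v_{t-1},\mathbf r},\qquad \Pr(i_t=i\mid\mathbf c,y_{<t},\tau_t)\le2\tau_t(i). \tag{3}$$
The *toll* up to time $t$ is the random variable
$$D_t=\sum_{u\le t}\left(\log2K+\log^+\frac{\Pr(i_u\mid\mathbf r,y_{<u})}{\tau_u(i_u)}\right),$$
and $D=D_T$. The *deficiency* is $J=\kappa T-H(y)\ge0$, where $2^\kappa$ is the number of possible pairs $(\tau,i)$.

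A *gauge* at a node $v$ of depth $t$ is a pair of functions $\alpha,\beta$ with values in $[1,2^{\nu t}]$ such that $|M_v(r,c)|\le\alpha(r)\beta(c)$ for all $r,c$. A *strategy* is a random variable $Z$, generated from $y$ and fresh randomness, together with a gauge at $\ell$ determined by $(\ell,Z)$. Its *cost* is
$$I(Z;y\mid\ell)+\mathbb E\log\beta(\mathbf c)+\mathbb E\,(\log\alpha(\mathbf r)-D)^+ .$$
A cost of $\nu T$ is trivial to achieve.

**Theorem 6.** *For all $K$ and $\eta\in(0,1]$ there is a constant $C$ with the following property. For every $B$ there is a $T^*$ such that every system whose depth $T$ is a multiple of $T^*$ has a strategy of cost at most $\eta\nu T+C\,\mathbb ED$. Both $C$ and $T^*$ are computable.*

**Remark.** It is essential that $C$ does not depend on $B$. In the application the toll is $O(\log K)$ per step, so it is negligible against $\nu$ when $B$ is large.

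Call an array *$(j,\xi)$-thin* if all $j\times j$ minors of all its matrices have absolute value at most $\xi$. We prove the following statement by induction on $j$.

$(\mathrm H_j)$ *For every $\eta$ there is a $C$ such that, for every $B$, there are $T$ and $\xi\in(0,1]$ for which every $(j,\xi)$-thin system of depth $T$ has a strategy of cost at most $\eta\nu T+C\,\mathbb ED$.*

Statement $(\mathrm H_1)$ holds with $\xi=1$ and $\alpha=\beta=1$. Every array is $(K+1,\xi)$-thin.

**Windows.** We build long strategies from short ones. Let $T=mT'$, cut $y$ into windows $y^1,\dots,y^m$ of length $T'$, and let $y^{<p}$ be the part before window $p$. We construct $Z=(Z^1,\dots,Z^m)$, generating $Z^p$ from $y^{<p}$, $y^p$, the earlier components of $Z$ and fresh randomness.

Let $t=(p-1)T'$ and $A^p=(v_t,Z^1,\dots,Z^{p-1})$. Suppose $A^p$ determines a gauge $(\alpha,\beta)$ at $v_t$; initially $\alpha=\beta=1$. Each value of $A^p$ defines a *window system* of depth $T'$.

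- Its matrices are $M_{v_tu}(r,c)/(\alpha(r)\beta(c))$, with one copy of each row and each column for every value of $y^{<p}$.
- Its random variables are $(\mathbf r,y^{<p})$, $(\mathbf c,y^{<p})$ and $y^p$, conditioned on $A^p$.

Given $y^{<p}$, the variable $A^p$ is independent of $(\mathbf r,\mathbf c,y)$. Hence (3) holds in the window system, and its toll is $D^p=D_{t+T'}-D_t$. Thinness is inherited because $\alpha,\beta\ge1$.

Suppose $Z^p$ and the leaf of the window determine a gauge $(\alpha^p,\beta^p)$ for this system. Taking minima over copies, we may regard it as defined on the original rows and columns. Then $(\alpha\alpha^p,\beta\beta^p)$ is the next gauge. The chain rule gives
$$I(Z;y\mid\ell)\le\sum_pI(Z^p;y^{<p},y^p\mid A^p,v_{pT'}). \tag{4}$$

If each $Z^p$ is a strategy for its window, the total cost is therefore at most the sum of the expected window costs. So the bound in $(\mathrm H_j)$ passes from $T$ to its multiples with the same $\xi$, and $(\mathrm H_{K+1})$ implies Theorem 6.

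The induction step needs two lemmas. The first says that someone who remembers all of $y$ loses only the toll.

**Lemma 7.** *For each $t$ there are nonnegative functions $\alpha_t^*,\beta_t^*$, determined by $y_{\le t}$, such that $|M_{v_t}(r,c)|\le\alpha_t^*(r)\beta_t^*(c)$ for all rows $r$ and all columns $c$ of positive probability given $y_{\le t}$, and*
$$\mathbb E\,\beta^*_t(\mathbf c)\le1,\qquad\mathbb E\,\bigl[\alpha_t^*(\mathbf r)2^{-D_t}\bigr]\le1 .$$

**Proof.** Let $\alpha_0^*=\beta_0^*=1$. Fix $y_{<t}$ and $\tau_t$. Let $v=v_{t-1}$, let $\mu$ be the conditional law of $\mathbf c$, and let $\bar\beta=\mathbb E_\mu\beta_{t-1}^*$. If $\bar\beta=0$, all the relevant entries vanish and we take zero functions. Otherwise put $a_i(r)=\mathbb E_\mu|M_{vi}(r,\cdot)|/\bar\beta$. By (2),
$$\sum_iw_{v,r}(i)\,a_i(r)\le\alpha_{t-1}^*(r).$$

The rows of $M_{vi}$ span a subspace of $L^1(\mu)$ of dimension at most $K$. By Auerbach's lemma it has a basis of unit vectors $e_1,e_2,\dots$ in which the coordinates of every vector are bounded by its norm. With $b_i=\bar\beta\sum_j|e_j|$, we get $|M_{vi}(r,c)|\le a_i(r)b_i(c)$ on the support of $\mu$, and $\mathbb E_\mu b_i\le K\bar\beta$.

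Set $\alpha_t^*=2Ka_{i_t}$ and $\beta_t^*=b_{i_t}/(2K)$. By (3), the conditional mean of $\beta_t^*(\mathbf c)$ is at most $\bar\beta$. By the definition of the toll, the mean of $\alpha_t^*(\mathbf r)2^{-(D_t-D_{t-1})}$ given $(\mathbf r,y_{<t})$ is at most $\sum_i\tau_t(i)a_i(\mathbf r)\le\alpha_{t-1}^*(\mathbf r)$. □

The second lemma lowers the rank. If a row is tiny on a set $X$ of columns, then either those columns nearly have lower rank, or the row is small everywhere.

**Lemma 8.** *Assume $(\mathrm H_j)$. For every $\eta$ there is a $C$ such that, for every $B$, there is a $T_0$ with the following property. For each multiple $T$ of $T_0$ there is a $\xi\in(0,1]$ for which the statement below holds.*

*Take a $(j+1,\xi)$-thin system of depth $T$ and a set of columns $X$ that is a function of $\mathbf c$. Let $\mathcal E$ be the event that $|M_\emptyset(\mathbf r,c)|\le\xi$ for all $c\in X$. Then there are a variable $Z$, generated from $(X,y)$ and fresh randomness, and a gauge determined by $(\ell,Z)$, such that*
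$$I(Z;X,y\mid\ell)+\mathbb E\log\beta(\mathbf c)+\mathbb E\,[1_{\mathcal E}\log\alpha(\mathbf r)]\le\bigl(\eta+\Pr(\mathbf c\notin X)\bigr)\nu T+C\bigl(\mathbb ED+I(X;y)\bigr).$$

**Proof.** Let $s=\lceil2K/\eta\rceil$. Apply $(\mathrm H_j)$ with $\eta/(2s)$ to obtain $C'$, $T_0$ and $\xi'$.

Call a node $v$ *full for $X$* if, for some prefix $u$ of $v$ (possibly $v$ itself), $M_u$ has a $j\times j$ minor with columns in $X$ and absolute value above $\xi'$. Let $M^X$ be obtained by setting to zero all columns outside $X$ and all matrices at full nodes. It is a $(j,\xi')$-thin array.

Suppose that $\mathcal E$ holds and $\ell$ is full for $X$. Border the large minor of $M_u$ by the row $\mathbf r$ and any column $c$, and expand along that row. This gives
$$\xi'\,|M_u(\mathbf r,c)|\le\xi+j\cdot j!\,2^{(j+1)\nu T}\xi .$$
Since $|M_\ell|\le2^{\nu T}|M_u|$, we can choose $\xi$ so small that in this situation
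$$|M_\ell(\mathbf r,c)|\le1\quad\text{for all }c. \tag{5}$$

Given $y$, draw independent samples $\mathbf c_1,\dots,\mathbf c_s$ from the conditional law of $\mathbf c$. Let $X_a$ be the set associated with $\mathbf c_a$. Conditioned on the value of $X_a$, the triple $(\mathbf r,\mathbf c_a,y)$ and the array $M^{X_a}$ form a system. Indeed, $(\mathbf c_a,y)$ has the law of $(\mathbf c,y)$ and $X_a$ is a function of $\mathbf c_a$, so (3) holds.

Let $D^{(a)}$ be the toll of this system. Its $t$th term exceeds that of $D$ by at most
$$\log^+\frac{\Pr(i_t\mid\mathbf r,y_{<t},X_a)}{\Pr(i_t\mid\mathbf r,y_{<t})}.$$
The negative part of a log-likelihood ratio has mean less than 1, so this has mean at most $I(i_t;X_a\mid\mathbf r,y_{<t})+1$. Summing, and using the independence of $X_a$ and $\mathbf r$ given $y$, we obtain
$$\mathbb ED^{(a)}\le\mathbb ED+T+I(X;y). \tag{6}$$

Run the strategies supplied by $(\mathrm H_j)$ for these $s$ systems with independent randomness. They produce variables $Z_a$ and gauges $(\alpha_a,\beta_a)$. Let $Z$ consist of all pairs $(X_a,Z_a)$ and one bit stating whether $\ell$ is full for $X$. The gauge is defined as follows.

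- If $\ell$ is full for $X$, let $\alpha(r)=\max(1,\max_c|M_\ell(r,c)|)$ and $\beta=1$.
- Otherwise, let $\alpha=\max_a\alpha_a$ and $\beta(c)=\max(1,\max_r|M_\ell(r,c)|/\alpha(r))$.

We bound the three terms in turn. The pairs $(X_a,Z_a)$ are independent of each other and of $X$ given $y$, so
$$I(Z;X,y\mid\ell)\le1+sI(X;y)+\sum_aI(Z_a;y\mid\ell,X_a).$$
On $\mathcal E$, inequality (5) shows that $\log\alpha(\mathbf r)\le\sum_a\log\alpha_a(\mathbf r)$ in both cases.

For $\beta$, put $\mathbf c_0=\mathbf c$ and $X_0=X$. Call $a\in\{0,\dots,s\}$ *good* if $\mathbf c_a\in X_a$ and $\ell$ is not full for $X_a$. Among the columns $M_\ell(\cdot,\mathbf c_a)$ with $a$ good, choose a basis of their span of maximum volume, breaking ties uniformly at random. By exchangeability, the index 0 is chosen with probability at most $K/(s+1)\le\eta/2$.

If 0 is good and not chosen, Cramer's rule writes its column in the basis with coefficients in $[-1,1]$. Then $\beta(\mathbf c)\le K\max_{a\ge1}\beta_a(\mathbf c_a)$. If 0 is not good, then either $\beta=1$ or $\mathbf c\notin X$. Therefore
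$$\mathbb E\log\beta(\mathbf c)\le\log K+\sum_{a\ge1}\mathbb E\log\beta_a(\mathbf c_a)+\bigl(\eta/2+\Pr(\mathbf c\notin X)\bigr)\nu T.$$

Add the three bounds, and apply $(\mathrm H_j)$ and (6). Since $D\ge T$ and $D\ge1+\log K$, the lemma follows with $C=3s(C'+1)$. □

**Proof of Theorem 6.** Assume $(\mathrm H_j)$, and take $C$ and $T_0$ from Lemma 8 with $\eta/2$. Let $\eta_q=\eta(1-2^{-q-1})$. We claim that for each $q\ge1$ there are $\xi_q>0$ and a multiple $T_q$ of $T_0$ such that every $(j+1,\xi_q)$-thin system of depth $T=T_q$ has a strategy of cost at most
$$\eta_q\nu T+C\,\mathbb ED+\frac Cq\,J. \tag{7}$$
Since $J\le\kappa T$, a large $q$ then gives $(\mathrm H_{j+1})$ with $2\eta$ in place of $\eta$. The constant $C$ does not depend on $B$.

We prove the claim by induction on $q$. Let $T'=T_{q-1}$, and let $\xi$ be given by Lemma 8 for depth $T'$. Put $\xi_q=\min(\xi,\xi_{q-1})$, with $\xi_0=1$, and $\Gamma=2^{q+2}/\eta$. Choose $T=mT'$ so large that
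$$\log(T+1)+\log(\Gamma/\xi)+\nu T'\le\nu T/\Gamma. \tag{8}$$

Consider window $p$, which starts at time $t$. Let $X$ contain all copies of the columns $c$ that have positive probability given $y^{<p}$ and satisfy $\beta_t^*(c)\le\Gamma$. This set is a function of $y^{<p}$, and hence of the random column of the window system. By Lemma 7, $\Pr(\mathbf c\notin X)\le1/\Gamma$ on average over $A^p$.

Fix a value of $A^p$. Let $J^p$ be the deficiency of the window system, and let $I^p=I(y^{<p};y^p)$ under the same conditioning. Then $I(X;y^p)\le I^p$. There are two cases.

*Case 1: $q>1$ and $J^p/(q-1)\le I^p$.* Use the strategy given by the claim for $q-1$, and put $e_p=(\log\alpha^p(\mathbf r)-D^p)^+$.

*Case 2: otherwise.* Use Lemma 8, and put $e_p=1_{\mathcal E}\log\alpha^p(\mathbf r)$.

The bound used contains the term $CJ^p/(q-1)$ in Case 1, and a term at most $CI^p$ in Case 2. In both cases that term is at most $C(J^p+I^p)/q$. The mean of $J^p+I^p$ over $A^p$ is $\kappa T'-H(y^p\mid y^{<p})$, and these means sum to $J$. With (4), this gives
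$$I(Z;y\mid\ell)+\mathbb E\log\beta(\mathbf c)+\sum_p\mathbb Ee_p\le(\eta_{q-1}+1/\Gamma)\nu T+C\,\mathbb ED+\frac CqJ. \tag{9}$$

It remains to handle the windows in which $\mathcal E$ fails. Let $\rho_p$ be the value of $\log\alpha(\mathbf r)$ after $p$ windows, and let $\Xi=\log\max_{0\le t\le T}\alpha_t^*(\mathbf r)2^{-D_t}$. Then $\Xi\ge0$, and $\mathbb E\,\Xi\le\log(T+1)$ by Lemma 7.

If $\mathcal E$ holds in window $p$, then $\rho_p\le\rho_{p-1}+D^p+e_p$. On the other hand, the entries of the window's root matrix in row $\mathbf r$ and columns $X$ are at most $\alpha_t^*(\mathbf r)\,\Gamma\,2^{-\rho_{p-1}}$ in absolute value. So if $\mathcal E$ fails, then
$$\rho_p\le\rho_{p-1}+\nu T'\le D_t+\Xi+\log(\Gamma/\xi)+\nu T'.$$
Starting from the last window in which $\mathcal E$ fails, if there is one, we find
$$(\rho_m-D)^+\le\Xi+\log(\Gamma/\xi)+\nu T'+\sum_pe_p .$$
Together with (8) and (9) this proves (7), because $\eta_{q-1}+2/\Gamma=\eta_q$. All constants were chosen effectively. □

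## 4. The covering theorem: Short lists of states

We now show that, at the nodes of one level, every feasible point is dominated by entries of short lists, and these entries are in turn dominated by a single feasible point.

**Theorem 9.** *Let $K$ and $1/\eta$ be positive integers. There is a computable multiple $h_0$ of $1/\eta$ with the following property. Take a tree program with feasible set $Q$, let $h_1$ be a positive multiple of $h_0$ not exceeding its depth, and let $\Lambda=2^{\eta h_1}$.*

*Then there are lists $N_\ell\subset Q_\ell$ with $|N_\ell|\le\Lambda$, one for each node $\ell$ of depth $h_1$, such that for every $x\in Q$ there are $z\in Q$ and $g_\ell\in N_\ell$ with*
$$x_\ell\preceq_\Lambda g_\ell\preceq_\Lambda z_\ell\qquad\text{for all }\ell. \tag{10}$$
*The lists can be computed in time $F(K,1/\eta)$ times a fixed polynomial in the size of the program.*

**Remark.** The left relation alone would hold with one central point of each $Q_\ell$. But these points need not be dominated by a common $z$ with so small a factor, as the constraints $x\ge0$, $\sum_\ell x_\ell=1$ show. In that example a geometric sequence satisfies both relations. The theorem thus extends Vavasis's geometric breakpoints to all polytopes of bounded width.

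**Lemma 10.** *For every nonempty set $S$ of nodes there are $z\in Q$ and $\bar\lambda_\ell\in\mathcal A_\ell$, for $\ell\in S$, such that*

(a) *every $g\in Q_\ell$ satisfies $g\preceq_tz_\ell$ with $t=\bar\lambda_\ell(g)$;*

(b) *$\sum_{\ell\in S}\bar\lambda_\ell(x_\ell)\le K|S|$ for all $x\in Q$.*

**Proof.** The cone $\mathcal A_\ell$ has dimension $n_\ell=\dim Q_\ell+1\le K$. The function $\Phi_\ell(u)=\ln\int_{\mathcal A_\ell}e^{-\lambda(u)}d\lambda$ is smooth on the relative interior of $Q_\ell$ and tends to infinity at its relative boundary (see Güler, 1996). Let $z$ minimize $\sum_{\ell\in S}\Phi_\ell(z_\ell)$ over $Q$.

Let $\bar\lambda_\ell$ be the mean of $\lambda$ under the density proportional to $e^{-\lambda(z_\ell)}$. It equals $n_\ell$ times the centroid of the slice $\{\lambda\in\mathcal A_\ell:\lambda(z_\ell)=1\}$. First-order optimality gives $\sum\bar\lambda_\ell(x_\ell)\le\sum\bar\lambda_\ell(z_\ell)=\sum n_\ell$, which proves (b).

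The centroid of a convex body of dimension $n_\ell-1$ is a convex combination of points of the body in which any prescribed point has weight $1/n_\ell$ (the Minkowski–Radon theorem). Hence $\bar\lambda_\ell-\lambda\in\mathcal A_\ell$ for every $\lambda$ in the slice. So $\lambda(g)\le\bar\lambda_\ell(g)\lambda(z_\ell)$ for all $\lambda\in\mathcal A_\ell$, which is (a). □

**Proof of Theorem 9.** Apply Theorem 6 with $\eta'=\eta/1024$. Choose a power of two $B$ with $(C+1)\log4K\le\eta'\nu$. Let $T$ be a sufficiently large multiple of $T^*/\eta$, and put $h_0=T\log B$ and $\omega=4\eta'h_0$. In particular we require $\omega\ge\log2K$. Steps 1–4 treat the case $h_1=h_0$.

*Step 1: centers.* Apply Lemma 4(b), with $\zeta=1/2$, to the projection on all bags of depth $h_0$, and lift the grid points to $Q$. This gives a set $U\subset Q$, of size bounded in terms of $K$ and $h_0$, such that every $x\in Q$ has a $u\in U$ with $x_\ell\preceq_2u_\ell$ for all $\ell$.

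Let $S$ range over the nonempty sets of nodes of depth $h_0$. Lemma 10 gives points $u^S\in U$ and functions $\varphi_\ell^S=2\bar\lambda_\ell$ such that, for all $x\in Q$,
$$x_\ell\preceq_{\varphi_\ell^S(x_\ell)}u_\ell^S\quad(\ell\in S),\qquad\sum_{\ell\in S}\varphi_\ell^S(x_\ell)\le2K|S|. \tag{11}$$

*Step 2: a system.* Let $\sigma_j(x)$ be the slack of the $j$th constraint. By Farkas's lemma there is an identity in $x$,
$$1=\mu_0+\sum_j\mu_j\sigma_j(x)+\sum_{\ell\in S}\frac{\varphi_\ell^S(x_\ell)}{2K|S|},\qquad\mu\ge0.$$
Let $\lambda_v^S(x)$ be the sum of the terms that belong to constraints or nodes in the subtree at $v$. This function involves only variables of the subtree. By the identity, it also involves only variables that occur outside the subtree. Hence it is an affine function of $x_v$.

Regard the first $h_0$ levels as a $B$-ary tree of depth $T$. Among the elements of $S$ below $v$, let $p_i$ be the fraction below $vi$, with $p_i=1/B$ if there are none. Put $w_{v,S}(i)=(\lfloor Bp_i\rfloor+1)/(2B)$. This is a type, and $p_i\le2w_{v,S}(i)$. Let $\Pi_v(S)$ be the product of these weights along the path to $v$, and define
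$$M_v(S,S')=\lambda_v^S(u^{S'})/\Pi_v(S).$$
These matrices have rank at most $K$. They satisfy (2), because all terms of the identity are nonnegative on $Q$.

Take any distribution of $S$. Let $\mathbf r=\mathbf c=S$, and let $\ell$ be uniform in $S$. This defines a system with $D\le T\log4K$. Theorem 6 gives a strategy with
$$I(Z;y\mid\ell)+\mathbb E\log\alpha(S)+\mathbb E\log\beta(S)\le2\eta'\nu T\le\omega .$$

Let $S'$ be a conditionally independent copy of $S$ given $(\ell,Z)$. Then $I(S;S'\mid\ell)\le\omega$. Moreover,
$$\varphi_\ell^S(u_\ell^{S'})\le2K\,|S|\,\Pi_\ell(S)\,\alpha(S)\beta(S'),\qquad\mathbb E\bigl[|S|\,\Pi_\ell(S)\bigr]\le1 .$$
By Jensen's inequality, $\mathbb E\log\varphi_\ell^S(u_\ell^{S'})\le\log2K+\omega$. By (11) and the symmetry between $S$ and $S'$,
$$\mathbb E\operatorname{dist}(u_\ell^S,u_\ell^{S'})\le4\omega .$$

*Step 3: lists.* Call two points *close* if their distance is at most $\rho=64\omega$. By Markov's inequality, the pair $(S,\ell)$ has both of the following properties with probability at least $3/4$.

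- Given $(S,\ell)$, the point $u_\ell^{S'}$ is close to $u_\ell^S$ with probability at least $1/2$.
- The law of $S'$ given $(S,\ell)$ has relative entropy at most $8\omega$ with respect to the law of $S'$ given $\ell$.

For such a pair, let $p$ be the probability of closeness under the law of $S'$ given $\ell$ alone. Data processing gives $\frac12\log(1/p)-1\le8\omega$, so $p\ge2^{-16\omega-2}$. Draw $n_0=\lceil2^{16\omega+3}\rceil$ samples from that law for each $\ell$. Then $u_\ell^S$ is close to a sampled point with probability at least $\frac34(1-e^{-2})>\frac12$.

So, against every distribution of $S$, some family of lists of at most $n_0$ points from $U_\ell=\{u_\ell:u\in U\}$ succeeds with probability at least $1/2$. By the minimax theorem there is a *random* such family that succeeds with probability at least $1/2$ for every fixed $S$, with $\ell$ uniform in $S$.

Call a point of $U_\ell$ *heavy* if it is close to the random list at $\ell$ with probability at least $1/4$. For every $S$, the point $u_\ell^S$ is heavy for at least a third of the nodes $\ell\in S$. Let $N_\ell$ be a maximal set of heavy points at mutual distances greater than $2\rho$. No point is close to two of them, so $|N_\ell|\le4n_0$.

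*Step 4: verification and computation.* Fix $x\in Q$. By (11), at most a sixth of the nodes $\ell\in S$ have $\varphi_\ell^S(x_\ell)>12K$. Hence, for at least a sixth of the nodes $\ell\in S$,
$$x_\ell\preceq_{12K}u_\ell^S\approx_{2^{2\rho}}g_\ell\quad\text{for some }g_\ell\in N_\ell .$$
Start with the set of all nodes of depth $h_0$, delete the nodes served in this way, and repeat. No node remains after at most $4h_0+1$ rounds. Let $z$ be the average of the points $u^S$ used. Then (10) holds with the factor $\max(12K,4h_0+1)\,2^{2\rho}$. Since $2\rho=\eta h_0/2$, this factor is at most $\Lambda/4$ when $T$ is large, and then also $4n_0\le\Lambda$.

It follows that there are lists $N_\ell\subset U_\ell$ of size at most $\Lambda$ such that every $x\in U$ satisfies (10) with factor $\Lambda/2$ and some $z\in U$. We find such lists by exhaustive search, which takes a bounded number of linear programs. By the choice of $U$, they satisfy (10) for every $x\in Q$.

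*Step 5: larger depths.* We use induction on $h_1/h_0$. Compute lists $N_v$ at depth $h_0$, with factor $\Lambda_0=2^{\eta h_0}$. For every $v$ and $g\in N_v$, compute lists at depth $h_1-h_0$ for the fiber $Q(v,g)$, with factor $\Lambda/\Lambda_0$. Let $N_\ell$ be the union of the lists obtained at $\ell$. Then $|N_\ell|\le\Lambda$.

Given $x$, take $z$ and $g_v$ with $x_v\preceq_{\Lambda_0}g_v\preceq_{\Lambda_0}z_v$. The first relation gives a point $x^v\in x/\Lambda_0+(1-1/\Lambda_0)Q$ with bag value $g_v$. Apply the induction hypothesis to it in $Q(v,g_v)$. We obtain a point $z^v\in Q$ with bag value $g_v$ such that, for all $\ell$ below $v$,
$$x_\ell\preceq_{\Lambda_0}x_\ell^v\preceq_{\Lambda/\Lambda_0}g_\ell\preceq_{\Lambda/\Lambda_0}z_\ell^v .$$
The second relation gives a point of $z^v/\Lambda_0+(1-1/\Lambda_0)Q$ with bag value $z_v$. Splicing these points into $z$, for all $v$, proves (10).

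At most $2^{h_1+1}\Lambda$ fibers are processed. They all use submatrices of one constraint matrix. Each list point is a combination, with coefficients of bounded size, of boundedly many vertices of its fiber. So the length of the common denominator grows only additively from one level to the next, and the time bound follows. □

The algorithm uses a two-sided form of the theorem.

**Corollary 11.** *For every $x\in Q$ and $\delta\in(0,1)$ there are $\bar x\in(1-\delta)x+\delta Q$ and $\bar g_\ell\in\operatorname{conv}N_\ell$ with $\bar x_\ell\approx_{\Lambda/\delta}\bar g_\ell$ for all $\ell$.*

**Proof.** Put $x^0=x$, and iterate (10) to obtain $x_\ell^j\preceq_\Lambda g_\ell^j\preceq_\Lambda x_\ell^{j+1}$. Take $\bar x=(1-\delta)\sum_{j\ge0}\delta^jx^j$ and $\bar g_\ell=(1-\delta)\sum_{j\ge0}\delta^jg_\ell^j$. □

## 5. Proof of Theorem 2

Take $\eta=1/K$ in Theorem 9. Pad the tree so that its depth $h$ is a multiple of $Kh_0$. Then $2^h\le F(k)L^{O(1)}$. Put $h_1=h/K$ and $\Lambda=2^{h_1/K}$.

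The algorithm is recursive and removes $h_1$ levels at a time. Within these levels we can afford fine grids, because $2^{O(Kh_1)}=2^{O(h)}$. Theorem 9 limits the number of grid points at which we must recurse.

Consider a tree program with feasible set $Q$ whose depth is a multiple of $h_1$. At depth zero, $Q$ is a single point. Otherwise, call the nodes of depth at most $h_1$ *top nodes*, and those of depth exactly $h_1$ *frontier nodes*. There are fewer than $n_1=2^{h_1+1}$ top nodes. Let $R$ be the range of $f$ on $Q$.

The terms of $f$ may have ranges far larger than $R$ and cancel one another. The first lemma removes this cancellation.

**Lemma 12.** *One can compute polynomials $\tilde f_v$ of degree at most $d$, one for each top node, whose sum $\tilde f$ differs from $f$ by a constant and which satisfy $|\tilde f_v|\le C_0R$ on $Q$, where $C_0=3(8K+4)^d$. At a frontier node, $\tilde f_v-f^v$ depends only on $x_v$. At every other top node, $\tilde f_v$ depends only on $x_v$.*

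**Proof.** Apply Lemma 4 to $s_v(Q)$. Let $\sigma_v$ be an affine map with $\sigma_v(s_v(p_i))=p_i$ for all $i$, and put
$$E_v(x)=f^v(x)-f^v(\sigma_v(s_v(x))).$$
If $x\in Q$ and $s_v(x)\in\Delta$, then $x'=\sigma_v(s_v(x))$ lies in $Q$ and can be spliced with $x$. Thus $E_v(x)$ is a difference of two values of $f$ on $Q$, and $|E_v(x)|\le R$.

For general $x\in Q$, apply Lemmas 4(a) and 5(b) to the segment from $\sigma_v(o)$ to $x$. This gives $|E_v(x)|\le(8K+4)^dR$. Let $\tilde f_v=E_v$ at frontier nodes. At the other top nodes, let $\tilde f_v$ be $E_v$ minus the functions $E$ of the two children. □

Fix
$$\varepsilon'=\frac{\varepsilon}{12},\qquad\delta=\frac\varepsilon{16d^2},\qquad\zeta=\frac\delta{4d^2C_0Kn_1^2}.$$
Call a family of points $p^v\in Q$, one for each top node, *consistent* if
$$s_v(p^v)-s_v(p^{\mathrm{parent}(v)})\in\zeta\,(s_v(Q)-s_v(Q))$$
for every top node $v$ other than the root.

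**Lemma 13.** *From a consistent family one can compute $x\in Q$ with $|\tilde f(x)-\sum_v\tilde f_v(p^v)|\le\delta R$.*

**Proof.** For each of the $m<n_1$ nonroot top nodes $v$, find $a^v,b^v\in Q$ with $s_v(p^v+\zeta a^v)=s_v(p^{\mathrm{parent}(v)}+\zeta b^v)$. For a top node $u$, put
$$\hat p^u=\frac1{1+m\zeta}\Bigl(p^u+\zeta\sum_{v:\ u\text{ is in the subtree at }v}a^v+\zeta\sum_{\text{other }v}b^v\Bigr)\in Q.$$
Adjacent nodes now agree exactly on their shared variables, so the points $\hat p^u$ splice into one point $x\in Q$. By Lemma 5(a), each $\tilde f_u$ changes by at most $2d^2n_1\zeta C_0R$. □

The third lemma lets us treat a linear family of objectives at once. It is a version of the $\varepsilon$-kernels of Agarwal, Har-Peled and Varadarajan (2004), with the greedy basis of Betke and Henk (1993).

**Lemma 14.** *Let $\mathcal L$ be spanned by the constants and $K'$ given polynomials. Suppose an oracle returns an $\varepsilon'$-approximate minimizer of any member of $\mathcal L$ over a fixed polytope, where $\varepsilon'\le1/4$. With $(2^{O(K')}/\varepsilon')^{K'}$ calls one can find a set containing a $3\varepsilon'$-approximate minimizer of every member of $\mathcal L$.*

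**Proof.** Process the generators in order. For the current generator $\psi$, find an approximate maximizer $p^+$ and an approximate minimizer $p^-$. The gap $\psi(p^+)-\psi(p^-)$ is at least half the range of $\psi$. If it is zero, discard $\psi$. Otherwise divide $\psi$ by the gap and call the result $\psi_i$. Put $L_i(\chi)=\chi(p^+)-\chi(p^-)$, and subtract multiples of $\psi_i$ from the later generators so that $L_i$ vanishes on them.

Each $\psi_i$ has range at most 2. If $\psi=\sum a_i\psi_i$ has range 1, applying $L_i$ gives $|a_i|\le1+2\sum_{j<i}|a_j|$, so $|a_i|\le3^{i-1}$. Call the oracle for all coefficient vectors in a grid of mesh $\varepsilon'/(2K')$ in this box. One grid function $\psi'$ is such that $\psi-\psi'$ has range at most $\varepsilon'$. The point returned for $\psi'$ has error at most $\varepsilon'(1+\varepsilon')+\varepsilon'\le3\varepsilon'$ for $\psi$. □

We now describe the algorithm.

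*Step 1: grids.* For each top node $v$, let $G_v\subset Q_v$ be the grid of Lemma 4 with $q=\lceil K/\zeta\rceil$. For each $\gamma\in G_v$, choose $p^{v,\gamma}\in Q$ with bag value $\gamma$. Lift the centroids of the simplices to $Q$, and let $o$ be the average of these lifts. Then
$$u\preceq_{2Kn_1}o_v\quad\text{for every top node $v$ and every }u\in Q_v. \tag{12}$$

*Step 2: representatives.* Compute the lists $N_\ell$ at the frontier. Call $\gamma\in G_\ell$ *relevant* if
$$\gamma\approx_{4\Lambda/\delta}\tfrac12(\bar g+o_\ell)\quad\text{for some }\bar g\in\operatorname{conv}N_\ell .$$
This is a linear feasibility test. Let $\delta'=\delta/(2K)$. Choose greedily a maximal set of relevant points, called *representatives*, no two of which satisfy $\approx_{1+\delta'}$. Assign each relevant $\gamma$ to a representative $g$ with $\gamma\approx_{1+\delta'}g$.

We claim that each frontier node has at most
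$$F(K)\,2^{6h_1}\delta^{-5K} \tag{13}$$
representatives. By Carathéodory's theorem, $\bar g=\sum_{j=1}^Ka_jg_j$ with $g_j\in N_\ell$. Let $a_j'$ be the least power of two that is at least $\max(a_j,1/(2K^2n_1))$. By (12), every $\lambda\in\mathcal A_\ell$ satisfies
$$\lambda(\bar g)+\lambda(o_\ell)\le\sum_ja_j'\lambda(g_j)+\lambda(o_\ell)\le3\bigl(\lambda(\bar g)+\lambda(o_\ell)\bigr).$$
Classify the relevant points by the data $(g_j,a_j')_j$. There are at most $F(K)(\Lambda h_1)^K$ classes. Any two points of a class satisfy $\approx_\Theta$, where $\Theta=3(4\Lambda/\delta)^2$.

Fix a point $\gamma_0$ of a class. It lies in the relative interior of $Q_\ell$, so
$$\|e\|=\max\{|\lambda(\gamma_0+e)-1|:\lambda\in\mathcal A_\ell,\ \lambda(\gamma_0)=1\}$$
is a norm on the direction space of $Q_\ell$. The class lies within distance $\Theta$ of $\gamma_0$. Two of its points at distance at most $\delta'/\Theta$ satisfy $\approx_{1+\delta'}$. By comparing volumes, the class contains at most $(1+2\Theta^2/\delta')^K$ representatives. Since $\Lambda^K=2^{h_1}$ and $h_1^K\le F(K)2^{h_1}$, we obtain (13).

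*Step 3: recursion.* Fix a representative $g$ at $\ell$. For each $\gamma$ assigned to it, put $e_\gamma=(\gamma-g)/\delta'$. We have $|\lambda(\gamma)-\lambda(g)|\le\delta'\lambda(g)$ for all $\lambda\in\mathcal A_\ell$, so $g\pm e_\gamma\in Q_\ell$.

By the exchange argument, choose among the vectors $e_\gamma$ a basis $e_1,\dots,e_r$ of their span in which all of them have coordinates in $[-2,2]$. Let $x^{\pm i}\in Q$ have bag values $g\pm e_i$, and define
$$\sigma(t)=\Bigl(1-\frac rK\Bigr)p^{\ell,g}+\frac12\sum_{i=1}^r\Bigl[\Bigl(\frac1K+t_i\Bigr)x^{+i}+\Bigl(\frac1K-t_i\Bigr)x^{-i}\Bigr].$$
For each $\gamma$ we can write $(\gamma-g)/\delta=\sum t_ie_i$ with $|t_i|\le1/K$. Then $\sigma(t)\in Q$, and the map
$$x\mapsto(1-\delta)x+\delta\sigma(t), \tag{14}$$
restricted to the subtree at $\ell$, sends $Q(\ell,g)$ into $Q(\ell,\gamma)$.

Expand $f^\ell((1-\delta)x+\delta\sigma(t))$ in powers of $t$. The coefficients of degree $d$ are constant in $x$. There are $K'\le K^{d-1}$ other coefficients, and they are polynomials in $x$ whose monomials lie in bags. Apply Lemma 14 to them on $Q(\ell,g)$, using recursive calls with accuracy $\varepsilon'$ as the oracle. For each $\gamma$, take the best image under (14) of the points found, and splice it into $p^{\ell,\gamma}$.

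Let $R_\gamma$ be the range of $f^\ell$ on $Q(\ell,\gamma)$. We claim that every relevant $\gamma$ now satisfies
$$f^\ell(p^{\ell,\gamma})\le\min_{Q(\ell,\gamma)}f^\ell+(3\varepsilon'+2d^2\delta)R_\gamma. \tag{15}$$
Let $x$ attain this minimum. Since $\gamma\preceq_{1/(1-\delta)}g$, there is a feasible $x'$ with $(1-\delta)x+\delta x'\in Q(\ell,g)$. The image of this point under (14) is $(1-\delta)^2x+(1-(1-\delta)^2)x''$, where $x''$ is feasible. Its bag value is $\gamma$, so $x''\in Q(\ell,\gamma)$. By Lemma 5(a), the image of (14) therefore contains a point with error at most $2d^2\delta R_\gamma$. The range of $f^\ell$ on that image is at most $R_\gamma$, so (15) follows from Lemma 14.

*Step 4: dynamic programming.* Choose $\gamma_v\in G_v$ for all top nodes so that the family $(p^{v,\gamma_v})$ is consistent and $\sum_v\tilde f_v(p^{v,\gamma_v})$ is smallest. Consistency couples only adjacent nodes, so this is an ordinary dynamic program on a tree. Return the point given by Lemma 13.

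**The error.** Let $x^*$ be optimal, and apply Corollary 11 to $(1-\delta)x^*+\delta o$. The resulting point $\bar x$ satisfies $f(\bar x)\le f(x^*)+2d^2\delta R$ by Lemma 5(a). Also $o_v\preceq_{2/\delta}\bar x_v$ for all top nodes, and so $\bar x_\ell\approx_{2\Lambda/\delta}\frac12(\bar g_\ell+o_\ell)$ at the frontier.

By Lemma 4(b), each top node $v$ has a point $\bar p^v\in(1-\zeta)\bar x+\zeta Q$ whose bag value $\gamma_v$ lies in $G_v$. These points form a consistent family, and consistency depends only on the bag values. By Lemmas 5(a) and 12,
$$\sum_v\tilde f_v(\bar p^v)\le\tilde f(\bar x)+\delta R.$$
By (12) and $\zeta\le\delta/(4Kn_1)$, we have $\gamma_\ell\approx_2\bar x_\ell$. Hence every frontier point $\gamma_\ell$ is relevant.

Apply Lemma 13 twice with these bag values, once with maximizers and once with minimizers of $f^\ell$ in the frontier fibers. This gives
$$\sum_\ell R_{\gamma_\ell}\le R+2\delta R\le2R.$$
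By (15), replacing each $\bar p^v$ by $p^{v,\gamma_v}$ therefore increases the sum by at most $2(3\varepsilon'+2d^2\delta)R$. Step 4 finds a family at least as good, and Lemma 13 adds at most $\delta R$. The total error is at most
$$(6\varepsilon'+6d^2\delta+2\delta)R\le\varepsilon R.$$

**The running time.** The recursion has depth $K$, so every accuracy used is at least $\varepsilon/12^K$. By (13) and Lemma 14, one call makes at most $F(K)\,2^{7h_1}\varepsilon^{-O(K^{d-1})}$ recursive calls. There are thus at most $F(K)\,2^{7h}\varepsilon^{-O(K^d)}$ calls in all. Each grid has at most $F(K)\,2^{2h}\varepsilon^{-K}$ points. Apart from Theorem 9, a call performs a number of linear programs and matrix computations that is polynomial in the sizes of the tree, the grids and the sets of Lemma 14.

It remains to bound the lengths of the numbers. Call a length *small* if it is at most $F(K)(L+\log(1/\varepsilon))^{O(1)}$. All fibers use submatrices of the original constraint matrix. A grid point is a combination of at most $K$ vertices of its fiber, with coefficients of denominator $q$. So the lengths of the fixed bag values grow additively down the recursion and remain small. The lifts and the points $a^v,b^v$ can be taken as basic solutions of linear programs with such data, so they are small too.

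Each coordinate of an output is a convex combination, with small coefficients, of $O(n_1+K)$ such numbers and at most one coordinate of a recursive output. Hence the outputs are small, whatever the objective. Finally, write each objective over a common denominator. The substitution (14) and Lemma 14 increase its coefficient length by at most a factor $F(K)$ plus a small term, and this happens at most $K$ times. So all lengths are small.

Since $2^h\le F(k)L^{O(1)}$ and $K=O(k)$, Theorem 2 follows. □

## 6. How the running time depends on the parameters

Three features of the bound cannot be removed, even for $d=2$.

First, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = NP. Vavasis (1992) observed this for the concave knapsack problem, which has bounded width.

Second, the exponent of $1/\varepsilon$ must grow with $k$. Knauer, König and Werner (2015) consider maximizing the squared Euclidean norm over a polytope in $\mathbb R^k$. They show that, unless FPT = W[1], it has no approximation scheme with running time $F(k)(L/\varepsilon)^{O(1)}$. This problem has width at most $k$, and for the maximization of a nonnegative function Definition 1 implies the ratio $1-\varepsilon$. So the width can be removed from the exponent of $L$, but not from the exponents of both $L$ and $1/\varepsilon$.

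Third, for small fixed $\varepsilon$ the running time cannot be polynomial in $k$ and $L$ unless P = NP. Every instance has width at most $n$, and general quadratic programming is NP-hard to approximate for some fixed $\varepsilon>0$ (Bellare and Rogaway, 1995).

## 7. Open questions

The function $F$ obtained here is far too large for computation, because the proof of Theorem 6 nests two inductions and Theorem 9 uses exhaustive search. The main open question is whether the quadratic case can be solved in time $(k/\varepsilon)^{O(k)}L^{O(1)}$.

A related question concerns Theorem 9. For fixed width and $N$ nodes on a level, it gives lists and factors of size $N^{o(1)}$. We do not know their true order, or whether polylogarithmic bounds hold for the path structure of optimal control.
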